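\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\sinc}{sinc}

\title{A Sublinear Inverse Fourier Transform for Arbitrary Non-negative Vectors and Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that non-negativity alone, without sparsity, short support or smoothness, permits a sublinear inverse Fourier transform. For every non-negative $N\times N$ image of total mass one, a deterministic algorithm reads $\varepsilon^{-2}\log^{\cO(1)}(N/\varepsilon)$ adaptively chosen Fourier samples and returns a non-negative image that has the correct mass in every half-plane up to $\varepsilon$. The algorithm is stable under noise, and its run time is polynomial in $1/\varepsilon$ and $\log N$. The number of samples is optimal up to the logarithmic factor. If either adaptivity or non-negativity is given up, then $\Omega(N)$ samples are necessary for constant $\varepsilon$, even with randomization. For vectors we obtain the optimal order $\varepsilon^{-1}$, and for arrays of any fixed dimension $d$ the order $\varepsilon^{-d-1}$, again up to logarithmic factors.
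\end{abstract}

\section{Introduction}

An inverse discrete Fourier transform can only run in sublinear time if most of the Fourier data may be left unread. The usual justification is that the vector to be recovered has few significant entries.

Randomized sparse FFT algorithms recover $k$ significant entries from $k\log^{\cO(1)}N$ samples, see e.g.\ \cite{HIKP}, and \cite{LLML} for positive vectors. In this setting an adaptive choice of the samples saves at most logarithmic factors \cite{HIKP}; see also \cite{DMNW}. The deterministic algorithms in \cite{I10,LN,MZIC} use fixed sampling sets whose size is quadratic in $k$. In particular, Li and Nakos \cite{LN} find every entry of $\bx$ up to $\varepsilon\|\bx\|_1$ from about $\varepsilon^{-2}$ samples, and this order cannot be improved for fixed sampling sets \cite{Gan}.

Plonka and Wannenwetsch \cite{PW} asked for deterministic algorithms that need no a priori information on the support and discover the structure of the vector while they run. They gave such an algorithm for non-negative vectors with short support. It rests on the absence of cancellation: a part of the vector whose sum is small needs no further attention, and the next samples can be chosen accordingly. The approach was extended to sparse vectors in \cite{PWCL,PvW}.

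All these methods still need some form of sparsity to describe the whole vector in sublinear time. Without it, the low frequencies determine a non-negative array only at a coarse resolution, for instance in the Wasserstein distance \cite{CHKW,CDH}. Inequalities of Erd\H{o}s--Tur\'an type \cite{CGT,KN} go further and control the masses of intervals, half-planes and other sets. In dimension $d$ they reach accuracy $\varepsilon$ with about $\varepsilon^{-d}$ Fourier coefficients, but they rely on comparison with a measure of bounded density. Thus they exclude short supports, point clusters and thin lines.

\medskip

In this paper we prove that no structural assumption is needed. We measure the error by the largest difference of mass in a half-space. For vectors this is the Kolmogorov distance, and for images it is the uniform distance of the cumulative Radon transforms. This distance has no preferred scale or direction. It controls the mass of every strip, whether the strip is one pixel wide or covers half of the image.

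For \emph{every} non-negative array of mass at most one we reach the error $\varepsilon$ deterministically and stably. Up to powers of $\log(N/\varepsilon)$, the number of samples is $\varepsilon^{-1}$ for vectors (Theorem \ref{thm:record}), $\varepsilon^{-2}$ for images (Theorem \ref{thm:main}, our main result), and $\varepsilon^{-d-1}$ in dimension $d\ge3$ (Theorem \ref{thm:high}). The order $\varepsilon^{-d}$ is necessary already for arrays of bounded density. Hence, for $d\le2$, an arbitrary non-negative array is essentially no more expensive than a smooth one.

Both features of the method in \cite{PW} turn out to be indispensable. For $d\ge2$ and constant $\varepsilon$, every non-adaptive algorithm, and every algorithm that also handles arrays of mixed sign, needs $\Omega(N^{d-1})$ samples, even if it is randomized (Theorem \ref{thm:lower}). We are not aware of an earlier gap of this size between adaptive and non-adaptive Fourier sampling. For the related question with arbitrary linear measurements on non-symmetric convex sets we refer to \cite{KNU,KNU2}.

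Several ingredients have known origins. The pruning of periodized vectors is taken from \cite{PW}. Overestimating non-negative entries by hashing, and assembling range sums from dyadic scales, goes back to the count-min sketch \cite{CM}. Choosing a hash function one factor at a time is an idea of Chan and Lewenstein \cite{CL}. Section \ref{sec:high} uses the basis exchange of \cite{AK} and the packing argument of \cite{Dud}. The main new step, in Section \ref{sec:image}, is a way of sharing Fourier samples between different directions.

We first fix the notations. Section \ref{sec:box} treats vectors and, more generally, sums over boxes. Section \ref{sec:image} contains the algorithm for images, Section \ref{sec:high} the one for higher dimensions, and Section \ref{sec:lower} the lower bounds.

\subsection{Notations}

Let $\e(t):=\exp(2\pi\mathrm it)$ and $\sinc t:=\sin(\pi t)/(\pi t)$. The discrete Fourier transform of an array $\bb$ on $\Gamma=\Z_{q_1}\times\dots\times\Z_{q_r}$ has the entries
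\[
\widehat b_k:=\sum_{n\in\Gamma}b_n\,\e\Big(-\sum_{i=1}^rk_in_i/q_i\Big),\qquad k\in\Z^r,
\]
which we call \emph{samples}. The array is \emph{admissible} if it is non-negative and its sum is at most $1$. Since the sum equals $\widehat b_0$, the second condition is only a normalization.

The array $\bx$ to be recovered is indexed by $G:=\Z^d\cap[-N/2,N/2)^d$, identified with $\Z_N^d$, where $N\ge2$. For $S\subset\R^d$ let $\bx(S):=\sum_{u\in S\cap G}x_u$, and put
\[
\|\bx\|_\cH:=\sup\{|\bx(H)| : H\subset\R^d\text{ an open or closed half-space}\}.
\]

The numbers $d$, $r$ and, later, $s$ are fixed, and constants may depend on them. The accuracies $\varepsilon,\eta,\zeta$ lie in $(0,1/2]$, and logarithms have base $2$. In each statement, $Z$ denotes the product of its size parameters and its reciprocal accuracy, e.g.\ $Z=N/\varepsilon$. We write $\tO(m)$ for $\cO(m\log^CZ)$ with some constant $C$.

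A task is solved with \emph{cost $m$ and tolerance $\delta$} if a deterministic algorithm solves it with $\tO(m)$ adaptively chosen samples and $(m\log Z)^{\cO(1)}$ operations, and remains correct when each sample is perturbed arbitrarily by at most $\delta\log^{-C}Z$. Operations are arithmetic operations, comparisons, rounding, and evaluations of $\e(t)$.

We shall use the following standard description of half-spaces.

\begin{lemma}\label{lem:int}
Let $M:=(d+1)!\,N^d$. For every half-space $H$ there is an affine function $\ell$ with integer coefficients of modulus at most $M$ such that $\ell\ge1$ on $G\cap H$ and $\ell\le-1$ on $G\setminus H$.
\end{lemma}

\begin{proof}
These inequalities define a non-empty polyhedron of real coefficient vectors. It has a vertex, since $G$ affinely spans $\R^d$. The vertex solves $d+1$ independent equations $\ell(u)=\pm1$. Multiply it by the modulus of their determinant and apply Cramer's rule.
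\end{proof}

\section{Fourier algorithm for box sums of non-negative arrays}\label{sec:box}

We first estimate single entries and then sums over boxes. Both steps need frequencies between the grid points. Linear interpolation provides them without destroying non-negativity.

\begin{lemma}\label{lem:interp}
For an admissible array $\bb$ on $\Gamma$ put
\[
\widetilde b_n:=b_{n\bmod q}\prod_{i=1}^r\sinc^2(n_i/q_i),\qquad n\in\Z^r .
\]
Then, for all $\omega\in\R^r$,
\begin{equation}\label{eq:interp}
\sum_{n\in\Z^r}\widetilde b_n\,\e(-\langle n,\omega\rangle)=\sum_{k\in\Z^r}\widehat b_k\prod_{i=1}^r(1-|q_i\omega_i-k_i|)_+ .
\end{equation}
The right-hand side is a convex combination of at most $2^r$ samples. Moreover, $\sum_n\widetilde b_n\le1$, and for $T\ge1$ the indices with $\max_i|n_i|/q_i>T$ carry mass at most $r/T$.
\end{lemma}

\begin{proof}
By linearity and the product structure it suffices to take $r=1$ and a single entry $b_a=1$. With $t=a/q$ and $v=q\omega$, formula \eqref{eq:interp} is the Poisson summation formula
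\[
\sum_{j\in\Z}\sinc^2(t+j)\,\e(-(t+j)v)=\sum_{k\in\Z}(1-|v-k|)_+\,\e(-kt).
\]
The case $v=0$ gives the total mass. The terms with $|t+j|>T$ have mass at most $2\pi^{-2}(T^{-2}+T^{-1})\le1/T$.
\end{proof}

We represent $t\in\Gamma$ by integers $|t_i|\le q_i/2$. Then $\widetilde b_t$ is $b_t$ times a known factor in $[(4/\pi^2)^r,1]$. A \emph{kernel} is a finite sum $\Phi(n)=\sum_\omega\lambda_\omega\e(\langle n,\omega\rangle)$ with $\lambda_\omega\ge0$ and $\sum_\omega\lambda_\omega=1$ that is non-negative on $\Z^r$. We have
\begin{equation}\label{eq:excess}
\sum_n\Phi(t-n)\widetilde b_n=\widetilde b_t+X_t(\Phi),\qquad X_t(\Phi):=\sum_{n\ne t}\Phi(t-n)\widetilde b_n\ge0 .
\end{equation}
By \eqref{eq:interp}, the left-hand side can be evaluated for any $t$ from the same $2^r$ samples per term of $\Phi$. If these have errors at most $\zeta$, so has the result.

Call $n$ \emph{near} if $|n_i|\le rq_i/\zeta$ for all $i$. The other indices carry mass at most $\zeta$. Fix an integer $D=\cO(\log(|\Gamma|/\zeta))$ with $\|t-n\|_\infty<2^D$ for all $t\in\Gamma$ and all near $n$.

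\begin{lemma}\label{lem:kernel}
Let $\emptyset\ne S\subset\Gamma$. From $\tO(1/\zeta)$ samples with errors at most $\zeta$ one can find a kernel $\Phi$ with $\tO(1/\zeta)$ terms such that
\[
X(\Phi):=\frac1{|S|}\sum_{t\in S}X_t(\Phi)\le7\zeta .
\]
The number of operations is polynomial in $|S|$, $1/\zeta$ and $\log|\Gamma|$.
\end{lemma}

\begin{proof}
We use the normalized Fej\'er kernel
\[
f_L(\theta):=\Big|\frac1L\sum_{k=0}^{L-1}\e(k\theta)\Big|^2=\frac1L\sum_{|k|<L}\Big(1-\frac{|k|}L\Big)\e(k\theta).
\]
Given a kernel $\Phi$ and $L\ge4$, consider the candidates $\Phi(n)f_L(\langle\alpha,n\rangle/p)$, where $p$ is one of the first $LD$ primes exceeding $L$ and $\alpha\in\Z_p^r$. These primes have size $\cO(LD\log(LD))$.

Let $0<\|v\|_\infty<2^D$. Fewer than $D$ primes divide all coordinates of $v$. For every other prime on our list, the mean of $f_L(\langle\alpha,v\rangle/p)$ over $\alpha$ is $1/L$. Averaging first over $\alpha$ and then over $p$ therefore gives at most $2/L$. Hence some candidate has $X\le(2/L)X(\Phi)+\zeta$.

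We cannot evaluate $X$, but the mean of \eqref{eq:excess} over $S$ differs from it by a number that is the same for all candidates. The candidate $\Phi'$ with the smallest computed mean thus satisfies
\begin{equation}\label{eq:step}
X(\Phi')\le\frac2LX(\Phi)+3\zeta .
\end{equation}

Let $B$ be a power of two, and start with $\Phi=1$ and $\beta=\log B$. As long as $\beta\ge2(r+2)$, perform the above step with $L=2^{\lfloor\beta/(r+2)\rfloor}$ and replace $\beta$ by $\beta-\log L$. Each step reduces $\beta$ by a fixed fraction. So the number of steps is $\nu=\cO(\log\log B)$, and $2^\nu\le\log^{\cO(1)}B$. The product of all the numbers $L$ lies between $4^{-r-2}B$ and $B$. By \eqref{eq:step}, the final kernel has $X\le2^\nu4^{r+2}/B+6\zeta$, which is at most $7\zeta$ for a suitable $B=\tO(1/\zeta)$.

At any time the current kernel has at most $2^\nu B2^{-\beta}$ terms. A step examines $\tO(L^{r+1})$ candidates, each with at most $2L$ times as many terms. Since $L^{r+2}\le2^\beta$, the step reads $\tO(B)$ samples.
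\end{proof}

\begin{lemma}\label{lem:entries}
Let $q_1,\dots,q_r$ be powers of two and let $\bb$ be admissible. With cost $1/\eta$ and tolerance $\eta$ one can compute an array $\bb'$ with at most $4/\eta$ non-zero entries such that $\|\bb-\bb'\|_\infty\le\eta$ and $\|\bb'\|_1\le2$.
\end{lemma}

\begin{proof}
We first estimate the entries on a given list $S$ with $|S|\le8/\eta$. For the kernel from Lemma \ref{lem:kernel}, at least half of the indices $t\in S$ have $X_t\le14\zeta$. To recognize such indices, put
\[
\Psi(v):=\sum_{i=1}^r\sum_{j=1}^D\sin^2(\pi v_i/2^j),\qquad Y_t:=\sum_n\Phi(t-n)\Psi(t-n)\widetilde b_n .
\]
We have $\Psi(0)=0$ and $\Psi\le rD$. If $0<\|v\|_\infty<2^D$, then some $v_i$ is an odd multiple of $2^{j-1}$ with $j\le D$, so $\Psi(v)\ge1$. It follows that $X_t-\zeta\le Y_t\le rDX_t$.

All $Y_t$ can be computed up to $rD\zeta$ from $\tO(1/\zeta)$ samples. We accept $t$ if the computed value is at most $15rD\zeta$. At least half of $S$ is accepted. Every accepted index has $X_t\le17rD\zeta$, so \eqref{eq:excess} yields $b_t$ up to $\cO(D\zeta)$. This is at most $\eta/4$ for a suitable $\zeta$ with $1/\zeta=\tO(1/\eta)$. We remove the accepted indices and repeat, at most $1+\log|S|$ times.

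To find the lists, we periodize $\bb$ as in \cite{PW}, i.e., we sum it over residue classes. The periodized arrays are admissible, and their samples are among those of $\bb$. We start with all periods equal to $1$ and double one period at a time. At each level we estimate, up to $\eta/4$, the two children of every retained index, and we retain those with estimate at least $\eta/2$.

A retained entry is at least $\eta/4$. Hence there are at most $4/\eta$ of them, and each estimate is at most twice the true value. A discarded entry is less than $\eta$, and by non-negativity so are all its descendants. The retained estimates at the last level form $\bb'$.
\end{proof}

Now let $a_1,\dots,a_s\in\Z^d$ have entries of modulus at most $A\ge1$. A \emph{box} for these vectors is a set $\{u:\langle a_i,u\rangle\in I_i,\ i=1,\dots,s\}$ with arbitrary intervals $I_i$. In the rest of this section $Z=NA/\eta$.

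\begin{lemma}\label{lem:box}
Let $\bx$ be admissible. With cost $1/\eta$ and tolerance $\eta$ one can compute data from which the mass of any box for $a_1,\dots,a_s$ is obtained up to $\eta$. Each such evaluation takes $(\eta^{-1}\log Z)^{\cO(1)}$ operations and no further samples.
\end{lemma}

\begin{proof}
It suffices to reach the error $\cO(\eta)$. We may assume that the intervals have half-integer endpoints of modulus at most $dAN+1/2$.

\emph{Step 1: Passage to the torus.} Form $\widetilde\bx$ as in Lemma \ref{lem:interp}. Let $\kappa(n):=\sinc^{-2}(n/N)$ for integers $-N/2\le n<N/2$, and $\kappa(n):=0$ otherwise. Then $\bx(S)=\sum_{u\in S\cap\Z^d}\widetilde x_u\prod_i\kappa(u_i)$. Replacing $\kappa$ by $\eta\sum_{j\ge1}\mathbf 1[\kappa\ge j\eta]$ causes an error $\cO(\eta)$. We have $\kappa\le\pi^2/4$, and each level set consists of at most two intervals, which can be found by bisection.

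We append the $d$ unit vectors to $a_1,\dots,a_s$ and put $r:=s+d$. Up to $\cO(\eta)$, the desired mass is then a combination of $\cO(\eta^{-d})$ box masses of $\widetilde\bx$, with non-negative coefficients of sum $\cO(1)$. It remains to estimate these box masses.

Let $Q:=\lceil4dAN/\eta\rceil$, and let $\mu$ be the image of $\widetilde\bx$ on $\R^r/\Z^r$ under $u\mapsto(\langle a_i,u\rangle/Q)_{i=1}^r$. By \eqref{eq:interp}, each Fourier coefficient $\widehat\mu(k)$ is a convex combination of $2^d$ samples of $\bx$. The points with $\|u\|_\infty>N/\eta$ have mass at most $d\eta$, and all other points satisfy $|\langle a_i,u\rangle|\le Q/4$. So we only need the $\mu$-measure of the product of the arcs $I_i/Q$.

\emph{Step 2: Dyadic blocks.} The indicator function of an arc $[\alpha,\beta]$ has the Fourier series
\[
\beta-\alpha+\sum_{k\ne0}\frac{\e(k(\theta-\alpha))-\e(k(\theta-\beta))}{2\pi\mathrm ik}.
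\]
The coordinates of the atoms of $\mu$ have distance at least $1/(2Q)$ from the endpoints of our arcs. Let $R$ be the least power of two exceeding $Q/\eta$. By Abel summation, truncation to $|k|<R$ causes an error $\cO(\eta)$ at these coordinates. The truncated series is a linear combination, with coefficients of modulus at most $1$, of $\cO(\log R)$ \emph{blocks}. A block is either the constant $1$, for which we set $q:=8$, or a sum
\[
\sum_{q/8\le\pm k<q/4}\frac{\e(k(\theta-\alpha))}{|k|}
\]
with a fixed sign and a power of two $q\in[8,4R]$.

For a block $\sum_k\gamma_k\e(k\theta)$, comparison of Fourier coefficients gives
\begin{equation}\label{eq:block}
\sum_k\gamma_k\e(k\theta)=\sum_{n\in\Z_q}c_n\,\tfrac12f_{q/2}(n/q-\theta),\qquad c_n:=\sum_k\frac{\gamma_k\,\e(kn/q)}{1-2|k|/q}.
\end{equation}
The factor $1/(k(1-2k/q))$ is decreasing on $[q/8,q/4]$ and at most $11/q$ there. Abel summation yields $|c_n|\le C/(1+q\operatorname{dist}(n/q-\alpha,\Z))$. Hence $\sum_n|c_n|=\cO(\log R)$, and this also holds for the constant block.

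\emph{Step 3: Reduction to single entries.} For each of the $\cO(\log^rR)$ tuples $(q_1,\dots,q_r)$ define
\[
b_n:=\int\prod_{i=1}^r\tfrac12f_{q_i/2}(n_i/q_i-\theta_i)\,d\mu(\theta),\qquad n\in\Z_{q_1}\times\dots\times\Z_{q_r}.
\]
Then $\widehat b_k=\widehat\mu(k)\prod_i(1-2|k_i|/q_i)$ for $|k_i|\le q_i/2$. Thus $\bb$ is admissible, and its samples are available without amplification of errors. It does not depend on the box. We apply Lemma \ref{lem:entries} to it with accuracy $\eta\log^{-2r}R$.

By \eqref{eq:block}, the $\mu$-integral of a product of $r$ blocks equals $\sum_nb_n\prod_ic^{(i)}_{n_i}$. Replacing $\bb$ by $\bb'$ changes this by $\cO(\eta\log^{-r}R)$. There are $\cO(\log^rR)$ such products, so the total error is $\cO(\eta)$.

Finally, the coefficients $c_n=\cO(1)$ are needed only on the support of $\bb'$. As $\|\bb'\|_1\le2$, accuracy $\eta\log^{-r}R$ suffices for them. We obtain it by replacing the decreasing factor above by a step function with $\tO(1/\eta)$ steps and summing geometric series.
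\end{proof}

Call a set \emph{simple} if it is a Boolean combination of a bounded number of half-spaces with integer coefficients. It is then a disjoint union of boundedly many boxes, so Lemma \ref{lem:box} also estimates its mass. We round all estimates to rationals with $\cO(\log Z)$ bits. A \emph{constraint} on an array $\bx'$ is a condition $\alpha\le\bx'(S)\le\beta$ with a simple set $S$ and rational $\alpha,\beta$.

We recall two facts that hold in any fixed dimension $n$. An arrangement of $m$ hyperplanes has $\cO(m^n)$ faces, i.e., non-empty sets with a common sign vector, and these can be listed with polynomially many operations \cite{Ede}. An integer point in a rational polyhedron can be found, or shown not to exist, in polynomial time \cite{Len}.

\begin{lemma}\label{lem:fit}
Given a list of constraints that is satisfied by some admissible array, one can compute the non-zero entries of such an array in time polynomial in $\log N$ and the bit length of the list.
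\end{lemma}

\begin{proof}
Take the arrangement of all hyperplanes involved and choose a point of $G$ in each face that contains one. Moving the mass of each face to its chosen point preserves all constraints. It remains to solve a linear program for the masses of these points.
\end{proof}

\begin{theorem}\label{thm:record}
Let $\bx$ be admissible. With cost $1/\eta$ and tolerance $\eta$ one can compute a list of constraints, satisfied by $\bx$, such that every admissible $\bx'$ satisfying them obeys
\[
|\bx(S)-\bx'(S)|\le\eta\qquad\text{for all boxes $S$ for }a_1,\dots,a_s .
\]
In particular, for $d=1$ an admissible $\bx'$ with $\|\bx-\bx'\|_\cH\le\varepsilon$ can be computed with cost $1/\varepsilon$ and tolerance $\varepsilon$.
\end{theorem}

\begin{proof}
We use the estimates of Lemma \ref{lem:box}. For each $i$, bisect the integer range of $\langle a_i,u\rangle$ recursively until each piece is a single integer or has estimated mass at most $2\eta$. At each depth at most $1/\eta$ pieces are bisected, so there are $\tO(1/\eta)$ pieces. For every box whose intervals are unions of pieces, we require that its mass differs from the estimate by at most $\eta$.

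On $G$, an arbitrary box lies between two such boxes, the inner one possibly empty, whose $\bx$-masses differ by at most $2s\cdot3\eta$. Since $\bx'\ge0$, the error on this box is at most $(6s+2)\eta$, and we rescale $\eta$. The last assertion follows from Lemma \ref{lem:fit}.
\end{proof}

\section{Fourier algorithm for non-negative images}\label{sec:image}

Let $d=2$. Theorem \ref{thm:record} handles all half-planes of one direction at cost $1/\varepsilon$, but the number of directions grows with $N$. We will select only $K=\tO(1/\varepsilon)$ lines, each passing through mass that the earlier ones have missed at some scale. The mass close to any further line is then concentrated where this line comes close to a selected one. There may be $K$ such places, so they must be weighed more accurately than $\varepsilon$. We arrange that the $i$-th of them is weighed with an error of order $\varepsilon/i$, using a direction that is shared by about $i$ selected lines.

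\medskip
\noindent\textbf{(1) Lines and scales.}
A \emph{line} is a function $\ell(t)=\sigma t+c$ with $|\sigma|,|c|\le M=6N^2$. The scales are
\[
\cW:=\{2^i/M : 0\le i\le\lceil\log(2M^2N)\rceil\},
\]
with smallest element $w_0=1/M$ and largest element $w_*\ge2MN$. Let $P$ be a list of $K$ lines that contains the zero line. For a line $\ell$, for $|t|\le N/2$ and for $u\in G$ put
\begin{gather*}
\rho(t):=\min_{p\in P}|p(t)-\ell(t)|,\qquad w(t):=\min\{w\in\cW:\rho(t)\le16w\},\\
v(u):=u_2-\ell(u_1).
\end{gather*}
Both $\rho(t)$ and $|v(u)|$ are at most $w_*$. The \emph{unresolved set} of $\ell$ is
\[
U(\ell):=\{u\in G : w(u_1)>w_0,\ |v(u)|\le2w(u_1)\}.
\]
Its points are considerably closer to $\ell$ than to any line of $P$.

\medskip
\noindent\textbf{(2) Marks.}
We keep $P$ sorted by slope and insert one line at a time. After each insertion we apply the following rule for every $j\ge0$: if $2^{j+1}-1$ consecutive lines do not carry the mark $j$, then the middle one receives it. A line may carry several marks.

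By induction, every run of lines without mark $j$ then has length at most $2^{j+1}-2$, and every line with mark $j$ is directly preceded by at least $2^j-1$ lines without it. Therefore:
\begin{itemize}
\item[(a)] at most $K2^{-j}$ lines carry the mark $j$;
\item[(b)] among any $i\ge1$ consecutive lines, one carries a mark $j$ with $2^j>i/4$.
\end{itemize}

When a line receives the mark $j$, we round its slope to the nearest multiple $\tau$ of $1/(MN)$. We then apply Theorem \ref{thm:record} with accuracy $\eta2^{-j}$ to the vectors $(1,0)$ and $MN(-\tau,1)$, and store the constraints. Let $\bx'$ be an admissible image satisfying all stored constraints, and put $\bg:=\bx-\bx'$. For each mark $j$ with its slope $\tau$ we have
\begin{equation}\label{eq:disc}
|\bg(\{u:u_1\in I,\ u_2-\tau u_1\in I'\})|\le\eta2^{-j}\qquad\text{for all intervals }I,I'.
\end{equation}
The next lemma transfers these bounds to directions that have not been measured.

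\begin{lemma}\label{lem:share}
Let $\psi\in C^2(\R)$ have compact support. For every line $\ell$, every interval $I$, every $w\in\cW$ and $\lambda\in\{8,16\}$,
\[
\Big|\sum_{u\in G:\ u_1\in I,\ \rho(u_1)\le\lambda w}g_u\,\psi(v(u)/w)\Big|\le C_\psi\,\eta\log(2K).
\]
\end{lemma}

\begin{proof}
Let $\ell(t)=\sigma t+c$. Moving outwards from the position of $\sigma$ in the sorted list, enumerate $P$ as $p_1,\dots,p_K$ so that the distances $\Delta_i$ of their slopes from $\sigma$ are non-decreasing and $p_1,\dots,p_i$ always form a consecutive part of the list.

The set $J_i:=\{t\in\R:|p_i(t)-\ell(t)|\le\lambda w\}$ is a closed interval of length $2\lambda w/\Delta_i$ if $\Delta_i>0$, and is empty or equal to $\R$ if $\Delta_i=0$. For $k<i$ the set $J_k$ is empty or at least as long as $J_i$, so $J_i\setminus J_k$ is an interval. Hence the sets
\[
J_i':=I\cap[-N/2,N/2]\cap\Big(J_i\setminus\bigcup_{k<i}J_k\Big)
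\]
are disjoint intervals. They partition the range of $u_1$ in the sum.

Fix $i$ with $J_i'\ne\emptyset$. By (b), one of $p_1,\dots,p_i$ has a rounded slope $\tau$ for which the bound in \eqref{eq:disc} is at most $4\eta/i$. Since $|\sigma-\tau|\le\Delta_i+1/(MN)$,
\begin{equation}\label{eq:tilt}
|\sigma-\tau|\,|J_i'|\le2\lambda w+w_0\le33w .
\end{equation}
In the coordinates $t=u_1$ and $z=u_2-\tau u_1$, the weight $\psi(v(u)/w)$ becomes
\[
F(t,z):=\psi\big((z-(\sigma-\tau)t-c)/w\big).
\]
As in the proof of the Koksma--Hlawka inequality \cite{KN}, we write, with $t_0:=\inf J_i'$,
\begin{align*}
\mathbf 1[t\in J_i']\,F(t,z)={}&\int_\R\partial_zF(t_0,z')\,\mathbf 1[t\in J_i',\ z\ge z']\,dz'\\
&+\int_{J_i'}\int_\R\partial_t\partial_zF(t',z')\,\mathbf 1[t\in J_i',\ t\ge t',\ z\ge z']\,dz'\,dt'.
\end{align*}
This is a superposition of indicator functions of sets as in \eqref{eq:disc}. Its total absolute weight is $\|\psi'\|_1+|\sigma-\tau||J_i'|\,\|\psi''\|_1/w$. By \eqref{eq:tilt}, the interval $J_i'$ contributes at most $(\|\psi'\|_1+33\|\psi''\|_1)\,4\eta/i$. Summation over $i$ proves the claim.
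\end{proof}

\noindent\textbf{(3) Smoothed half-planes.}
Fix two $C^2$ functions $h,\chi:\R\to[0,1]$. Let $h=1$ on $(-\infty,-1]$ and $h=0$ on $[1,\infty)$, and let $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. For a line $\ell$ define on $G$
\[
h_\ell(u):=h\Big(\frac{v(u)}{w(u_1)}\Big),\qquad m_a(u):=\mathbf 1[w(u_1)>w_0]\,\chi\Big(\frac{v(u)}{a\,w(u_1)}\Big),\quad a=1,2.
\]
Then
\begin{equation}\label{eq:sandwich}
m_1\le\mathbf 1_{U(\ell)}\le m_2 .
\end{equation}
With $\psi(t):=h(t)-h(t/2)$ and the arguments of $\rho$ and $v$ omitted, we have
\begin{align*}
h_\ell&=\mathbf 1[\rho\le16w_*]\,(h\chi)(v/w_*)+\sum_{w\in\cW,\ w<w_*}\mathbf 1[\rho\le16w]\,\psi(v/w),\\
m_a&=\sum_{w\in\cW,\ w>w_0}\big(\mathbf 1[\rho\le16w]-\mathbf 1[\rho\le8w]\big)\,\chi(v/(aw)).
\end{align*}
In the first formula the sum telescopes, and the leading term equals $h(v/w_*)$ because $\rho,|v|\le w_*$. In the second formula only $w=w(u_1)$ can contribute. Lemma \ref{lem:share} applies to every term. Hence there is an absolute constant $C_0$ such that, for all lines $\ell$, all intervals $I$ and $a=1,2$,
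\begin{equation}\label{eq:E}
\Big|\sum_{u:\,u_1\in I}g_uh_\ell(u)\Big|\le E,\qquad|\langle\bg,m_a\rangle|\le E,\qquad E:=C_0\,\eta\,|\cW|\log(2K).
\end{equation}
We may assume $C_0\ge1$. These bounds lead to the following algorithm.

\begin{algorithm}\label{alg}(Inverse Fourier transform for non-negative images)\\
\textbf{Input:} $N$, $\varepsilon$, and access to the samples of an admissible image $\bx$.
\begin{enumerate}
\item Set $\gamma:=\varepsilon/6$, $K_*:=1+2|\cW|/\gamma$ and $\eta:=\gamma/(2C_0|\cW|\lceil\log(2K_*)\rceil)$. Let $P$ consist of the zero line.
\item Update the marks. For each new mark, read samples and store constraints as described in (2).
\item Compute an admissible $\bx'$ satisfying all stored constraints by Lemma \ref{lem:fit}.
\item If there is a line $\ell$ with $\bx'(U(\ell))>\gamma$, insert it into $P$ and return to step 2.
\end{enumerate}
\textbf{Output:} the non-zero entries of $\bx'$.
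\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\bx$ be any non-negative $N\times N$ image of mass at most $1$, whose samples are given with errors at most $\varepsilon^2\log^{-C}(N/\varepsilon)$. Then Algorithm \ref{alg} reads $\cO(\varepsilon^{-2}\log^C(N/\varepsilon))$ samples, performs $(\varepsilon^{-1}\log N)^{\cO(1)}$ operations, and returns a non-negative image $\bx'$ with
\[
\|\bx-\bx'\|_\cH\le\varepsilon .
\]
Moreover, $|\bx(S)-\bx'(S)|\le k\varepsilon$ for every closed convex polygon $S$ with $k$ edges.
\end{theorem}

\begin{proof}
\emph{Number of lines.} As long as $K\le K_*$, we have $E\le\gamma/2$. Consider a line $\ell$ inserted in step 4, with $m_2$ formed from the list before the insertion. By \eqref{eq:sandwich} and \eqref{eq:E},
\[
\langle\bx,m_2\rangle\ge\bx'(U(\ell))-E>\gamma/2 .
\]
If $m_2(u)>0$, then $w=w(u_1)$ satisfies $|u_2-\ell(u_1)|\le4w$ and $\rho(u_1)>8w$. So $|u_2-p(u_1)|>4w$ for every earlier line $p$. Thus $\ell$ is the first selected line that passes within vertical distance $4w$ of $u$. For each pair $(u,w)$ this happens at most once.

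Consequently, the sum of $\langle\bx,m_2\rangle$ over all inserted lines is at most $|\cW|$. Fewer than $2|\cW|/\gamma$ lines are inserted. By induction the bound $K\le K_*$ always holds, and the algorithm terminates.

\emph{Error.} At termination $\bx'(U(\ell))\le\gamma$ for all lines. Hence $\langle\bx',m_1\rangle\le\gamma$ and $\langle\bx,m_1\rangle\le\gamma+E$. Let $\ell$ be a line with $|v|\ge w_0$ on $G$. Where $|v(u)|\ge w(u_1)$, we have $h_\ell(u)=\mathbf 1[v(u)<0]$. At all other points $w(u_1)>w_0$ and $m_1(u)=1$. Therefore $|\mathbf 1[v<0]-h_\ell|\le m_1$, and for every interval $I$
\begin{equation}\label{eq:trap}
|\bg(\{u:u_1\in I,\ u_2<\ell(u_1)\})|\le E+(\gamma+E)+\gamma\le3\gamma .
\end{equation}
For the constant line $\ell=N$ this covers the whole band $I\times\R$.

Let $H$ be a half-plane. By Lemma \ref{lem:int}, the set $(I\times\R)\cap H$ agrees on $G$ with a band, with a set as in \eqref{eq:trap}, or with the difference of the two. So its $\bg$-mass has modulus at most $6\gamma=\varepsilon$. The choice $I=\R$ gives $\|\bg\|_\cH\le\varepsilon$. The indicator function of a convex polygon is a signed sum of indicator functions of such sets, one for each non-vertical edge. This gives the last assertion.

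\emph{Effort.} By (a), only marks $j\le\log K_*$ occur. The marks with a given $j$ require $K_*2^{-j}\cdot\tO(2^j/\eta)=\tO(\varepsilon^{-2})$ samples altogether. The finest accuracy requested from Theorem \ref{thm:record} is at least $\eta/K_*$, which gives the stated noise level.

Step 3 takes polynomial time, so $\bx'$ has polynomially many non-zero entries. Whether a point $u$ of its support lies in $U(\ell)$ depends only on the signs of
\[
p(u_1)-\ell(u_1)\pm16w\quad\text{and}\quad u_2-\ell(u_1)\pm2w,\qquad p\in P,\ w\in\cW .
\]
These are affine functions of $(\sigma,c)$. Step 4 is therefore carried out by testing one point in each face of an arrangement of polynomially many straight lines within $[-M,M]^2$.
\end{proof}

\begin{remark}
1. The samples that have been read certify the result. Every admissible image that agrees with them up to the permitted noise leads to the same run, and so lies within $\varepsilon$ of $\bx'$. For the norm $\|\cdot\|_\cH$ this provides the kind of sublinear check whose absence is pointed out in \cite{PW}.

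2. The logarithmic factors and the exponent of the run time have not been optimized, and we make no claim about the practical speed of the algorithm.
\end{remark}

\section{Fourier algorithm in higher dimensions}\label{sec:high}

For $d\ge3$ we do not share samples between directions. Instead, we cover all half-spaces by $\tO(\varepsilon^{-d})$ neighborhoods and treat each of them at cost $1/\varepsilon$.

We identify affine functions on $\R^d$ with their coefficient vectors in $\R^{d+1}$. Put $R:=2dNM$. Let $\cL$ consist of all integer vectors $\ell$ with odd constant coefficient, even linear coefficients, and $R-1\le\|\ell\|_\infty\le R+1$. Then $|\ell|\ge1$ on $G$.

Every half-space agrees on $G$ with $\{\ell>0\}$ for some $\ell\in\cL$. Indeed, scale the function from Lemma \ref{lem:int} to norm $R$, so that its modulus on $G$ is at least $2dN$. Rounding the coefficients to the required parities changes the values by at most $1+dN/2$.

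Fix $\ell\in\cL$ and let $c:=4(d+1)$. We work with bases $h_0,\dots,h_d$ of $\R^{d+1}$ satisfying $\|h_i\|_\infty\le4cR$. The \emph{exceptional set} of a basis is the simple set
\[
V:=\{u:|h_i(u)|>|\ell(u)|\text{ for some }i\}.
\]
We start with the unit vectors divided by $N$. Then $V\cap G$ is empty, and we assign it the estimate $0$. An \emph{exchange} replaces one $h_j$ by
\[
2h_j+\sum_{i\ne j}\alpha_ih_i,\qquad\alpha_i\in d^{-1}\Z\cap[-2,2],
\]
provided that the norm bound is kept. For each of these boundedly many exchanges we estimate the mass of the new exceptional set up to $\eta$ by Lemma \ref{lem:box}. If some exchange raises the estimate by at most $3\eta$, we perform it and repeat. Otherwise we stop.

Each exchange doubles the determinant, so there are $\cO(\log N)$ of them. All coefficients have $\cO(\log N)$ bits. The procedure thus has cost $1/\eta$ and tolerance $\eta$, and the final exceptional set $V(\ell)$ satisfies $\bx(V(\ell))=\cO(\eta\log N)$. With the final basis, define
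\[
\mathcal N(\ell):=\Big\{\ell+\sum_i\alpha_ih_i:\sum_i|\alpha_i|<1\Big\}.
\]
Every function in $\mathcal N(\ell)$ has the same sign as $\ell$ on $G\setminus V(\ell)$.

\begin{lemma}\label{lem:far}
If $\ell'\in\cL\setminus\mathcal N(\ell)$, then $\bx(\{|\ell'-\ell|>|\ell|/c\})>\eta$.
\end{lemma}

\begin{proof}
The function $f:=c(\ell'-\ell)$ satisfies $\|f\|_\infty\le4cR$. Its largest coordinate in the final basis, say the $j$-th, has modulus at least $4$. Choose $|\alpha|\le1/2$ so that this coordinate of $\alpha f$ is $2$, and round the other coordinates to multiples of $1/d$. This gives a function
\[
\alpha f+\sum_{i\ne j}\beta_ih_i\qquad\text{with}\qquad|\alpha|+\sum_{i\ne j}|\beta_i|\le1 .
\]
It obeys the norm bound and so defines an exchange. The new exceptional set is contained in $V(\ell)\cup\{|f|>|\ell|\}$. If the second set had mass at most $\eta$, the estimate would rise by at most $3\eta$, and the procedure would not have stopped.
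\end{proof}

\begin{theorem}\label{thm:high}
For every fixed $d$ and every admissible $\bx$, an admissible $\bx'$ with $\|\bx-\bx'\|_\cH\le\varepsilon$ can be computed with cost $\varepsilon^{-d-1}$ and tolerance $\varepsilon$.
\end{theorem}

\begin{proof}
As long as possible, choose $\ell\in\cL$ outside all neighborhoods constructed so far, construct $\mathcal N(\ell)$, and estimate $\bx(\{\ell>0\})$ up to $\eta$. Such an $\ell$ can be found in polynomial time. After writing its coefficients as $2n_0+1,2n_1,\dots,2n_d$, we search for integer points in the faces of the arrangement of all hyperplanes that bound $\cL$ or one of the neighborhoods.

At the end, use Lemma \ref{lem:fit} to fit $\bx'$, within $\eta$, to the estimates for all chosen sets $\{\ell>0\}$ and $V(\ell)$. Every $\ell'\in\cL$ lies in some $\mathcal N(\ell)$. So the error on $\{\ell'>0\}$ is at most
\[
2\eta+\bx(V(\ell))+\bx'(V(\ell))=\cO(\eta\log N).
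\]
This is at most $\varepsilon$ if $\eta$ is a small multiple of $\varepsilon/\log N$.

It remains to bound the number $K\le|\cL|=N^{\cO(1)}$ of chosen functions, where we may assume $K\ge2$. Lemma \ref{lem:far} assigns a set of mass more than $\eta$ to each pair of them. With positive probability, $n=\cO(\eta^{-1}\log N)$ independent points drawn from $\bx/\|\bx\|_1$ meet all these sets. Fix such points. Then the patterns
\[
\big(\operatorname{sign}\ell(u),\ \lfloor\log_{1+1/c}|\ell(u)|\rfloor\big),\qquad u\text{ one of the $n$ points},
\]
are distinct for the chosen functions, because equal entries at $u$ imply $|\ell'(u)-\ell(u)|\le|\ell(u)|/c$.

The pattern of $\ell$ is determined by its position relative to $\cO(n\log N)$ hyperplanes in $\R^{d+1}$. Since $\cL$ lies in $6(d+1)$ affine subspaces of dimension $d$, we get $K=\cO((n\log N)^d)=\tO(\varepsilon^{-d})$. Each chosen function requires $\tO(1/\varepsilon)$ samples.
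\end{proof}

\section{Optimality Results}\label{sec:lower}

We finally examine the number of samples and the role of the hypotheses. An algorithm is \emph{non-adaptive} if the positions of its samples do not depend on the values read.

\begin{theorem}\label{thm:lower}
For every $d$ there are $c,\varepsilon_0>0$ such that the following holds for large $N$ and $\varepsilon\le\varepsilon_0$. Suppose that a possibly randomized algorithm reads at most $m$ exact samples and, for every admissible $\bx$, achieves $\|\bx-\bx'\|_\cH\le\varepsilon$ with probability at least $2/3$.
\begin{itemize}
\item[(i)] We have $m\ge c\min(1/\varepsilon,N)^d$.
\item[(ii)] If $d\ge2$ and the algorithm is non-adaptive, then $m\ge cN^{d-1}$.
\item[(iii)] If $d\ge2$ and the guarantee holds for all real $\bx$ with $\|\bx\|_1\le1$, then $m\ge cN^{d-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
In each case we construct permitted inputs $\by^j\pm\bg^j$, $j=1,\dots,J$, with $\|\bg^j\|_\cH>\varepsilon$, such that the transforms $\widehat\bg^j$ have disjoint supports. If the run on $\by^j$ reads no sample in the support of $\widehat\bg^j$, then the same random choices give the same output on $\by^j+\bg^j$ and $\by^j-\bg^j$. This output is wrong for one of them. So the run on $\by^j$ meets that support with probability at least $1/3$. If all $\by^j$ coincide, or if the algorithm is non-adaptive, it follows that $m\ge J/3$.

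(i) Take $y_u=N^{-d}$ and $g_u=N^{-d}\cos(2\pi z(u))$ with $z(u):=\langle k,u\rangle/N$ and $0<\|k\|_\infty<N/2$. The transform of $\bg$ is supported on $\pm k$. Since $\bg$ has sum zero and $|z|\le\|k\|_1/2$ on $G$,
\[
\frac12=\sum_ug_u\cos(2\pi z(u))=-2\pi\int_{-\|k\|_1/2}^{\|k\|_1/2}\sin(2\pi t)\,\bg(\{z\ge t\})\,dt\le2\pi\|k\|_1\|\bg\|_\cH .
\]
We use one $k$ from each pair $\pm k$ with $\|k\|_1<1/(4\pi\varepsilon)$.

(ii), (iii) Fix a Schwartz function $\varphi\ge0$ on $\R$ with integral $1$ and Fourier transform supported in $[-1,1]$. Let $L:=\kappa N$ with a small constant $\kappa>0$. For an orthonormal basis $\theta,\theta_2,\dots,\theta_d$ put $t(u):=\langle\theta,u\rangle/16$ and
\[
Y(u):=\frac{\varphi(t(u))}{16}\prod_{i=2}^d\frac{\varphi(\langle\theta_i,u\rangle/L)}L,\qquad W(u):=Y(u)\cos(6\pi t(u)).
\]
Restrict $Y$ and $W$ to $\Z^d$ and sum over residue classes modulo $N$ to obtain $\by$ and $\bg$. Then $|g_u|\le y_u$.

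By Poisson summation, the sum over $\Z^d$ of a Schwartz function with spectrum in the open unit ball equals its integral. For large $N$ this applies to $Y$, to $|u|^2Y(u)$, and to $W(u)f(t(u))$ with $f(t):=\varphi(t)\cos(6\pi t)$. We find that $\by$ has sum $1$, that
\[
\sum_{u\in\Z^d\setminus G}Y(u)\le\frac4{N^2}\sum_{u\in\Z^d}|u|^2Y(u)=\cO(\kappa^2+N^{-2}),
\]
and that
\[
\sum_{u\in\Z^d}W(u)f(t(u))=\int_\R f(t)^2\,dt=:c_0>0 .
\]
For small $\kappa$ and large $N$ it follows that
\[
\frac{c_0}2\le\sum_{u\in G}g_uf(t(u))=\int_\R f'(a)\,\bg(\{u:t(u)\ge a\})\,da\le\|f'\|_1\|\bg\|_\cH .
\]
Thus $\|\bg\|_\cH>\varepsilon_0$ for a suitable constant $\varepsilon_0$.

Poisson summation also gives $\widehat g_k=\widehat W(k/N)$ for $k\in G$. The spectrum of $W$ lies in
\[
\{\xi:1/8\le|\langle\theta,\xi\rangle|\le1/4,\ |\langle\theta_i,\xi\rangle|\le1/L\text{ for }i\ge2\}.
\]
In particular $\bg$ has sum zero, so $\by\pm\bg$ are admissible. The support of $\widehat\bg$ lies within an angle $\cO(1/L)$ of $\pm\theta$. We can therefore choose $\Omega(N^{d-1})$ directions $\theta$ with disjoint supports. The inputs $\by\pm\bg$ prove (ii), and the inputs $\mathbf 0\pm\bg$ prove (iii).
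\end{proof}

\begin{remark}
1. Theorem \ref{thm:main} becomes false if half-planes are replaced by discs. Convolve the uniform probability measure on the circle $|u|=R$ with $\phi(u):=\varphi(u_1/4)\varphi(u_2/4)/16$, restrict to $\Z^2$, and sum over residue classes modulo $N$. The result is an admissible image with samples $J_0(2\pi R|k|/N)\,\widehat\phi(k/N)$, $k\in G$, where $J_0$ is the Bessel function. For a large constant $w$, at least $9/10$ of the mass lies at distance less than $w$ from the circle. Hence, for large $N$, the images with $R=N/4-w$ and $R=N/4+w$ differ by at least $4/5$ on the disc of radius $N/4$. But $|J_0'(t)|=\cO(t^{-1/2})$ shows that all their samples differ by $\cO(N^{-1/2})$. For fixed $\varepsilon$ this is far below the noise level permitted in Theorem \ref{thm:main}.

2. Theorems \ref{thm:record}, \ref{thm:main} and \ref{thm:lower} determine the sample complexity for $d\le2$ up to logarithmic factors. For $d\ge3$ we have only shown that the optimal exponent of $1/\varepsilon$ lies between $d$ and $d+1$.
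\end{remark}

\end{document}
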